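# The limits of variable selection without a likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information criteria based on empirical likelihood select variables consistently when the number $P$ of covariates is fixed. We study what is lost by giving up the likelihood when $P$ is comparable with the sample size $n$. The design is fixed and of full rank, the linear predictor is bounded, and no sparsity is assumed.

Suppose only the mean is specified, the link is analytic, and the responses are independent and sub-exponential. We give a polynomial-time rule which, with probability tending to one, selects no irrelevant covariate and every covariate whose standardized effect exceeds $C\exp\{-c\min(1/h,\log n)\}$, where $h$ is the largest leverage.

For the log-linear model and $n/\log n\le P\le n/2$, this exponential order is optimal. On a design with $h\le 10P/n$, an effect of size $\exp(-Cn/P)$ is undetectable once arbitrarily small over-dispersion of unknown, covariate-dependent form is allowed. In contrast, if the counts are Poisson mixtures with one common unknown mixing distribution of bounded variance, effects tending to zero can be selected on every design with an intercept and $P\le n$.

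*Keywords:* Estimating functions; Incidental parameters; Over-dispersion; Variable selection

## 1. Introduction

An analyst of count data can often specify the mean of the response but not its distribution. The covariates must then be chosen without the likelihood on which AIC and BIC depend. Variyath, Chen and Abraham (2010) replaced it by an adjusted empirical likelihood and studied selection consistency for a fixed number $P$ of covariates. They left growing $P$ open. Their simulations used two kinds of over-dispersed Poisson data, one with constant over-dispersion and one with over-dispersion depending on the covariates, and the method did well in both. This raises a basic question. Can the likelihood always be dispensed with, and if not, what does its absence cost?

Work on growing $P$ falls into three groups. The first relies on a sparse true model. It includes the extended BIC (Chen and Chen, 2008) and penalized empirical likelihood (Tang and Leng, 2010; Chang et al., 2018). The second allows $P$ proportional to $n$, but uses Gaussian or similarly structured random covariates (Sur and Candès, 2019; Sawaya et al., 2023; Chen et al., 2024). The third corrects the bias of an estimator. The jackknife reaches $P$ of about $n^{2/3}$ (Lin et al., 2024). Bonhomme et al. (2024) remove bias to any fixed order when a likelihood is available. Chang and Kuchibhotla (2026) reach $P\log^2n=o(n)$ for smooth functionals, including linear projection coefficients. The papers in the third group establish asymptotic normality, which we do not claim, but they do not cover $P$ proportional to $n$.

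In this paper, we answer the question for arbitrary fixed designs with a bounded linear predictor. In the log-linear model with leverages of order $P/n$ and $P\ge n/\log n$, the smallest effect that can be selected from the mean specification alone is, in the worst case, exponential in $-n/P$. The cost of having no likelihood is thus smaller than every power of $P/n$, but it does not vanish when $P/n$ stays fixed. The two kinds of over-dispersion also turn out to differ. Constant over-dispersion of unknown form allows vanishing effects to be selected for all $P\le n$. Covariate-dependent over-dispersion of unknown form does not, however small it is.

Several ingredients have a history. Failure of identification in short panels is well known (Chamberlain, 2010), and some identified sets shrink exponentially with the panel length (Chernozhukov et al., 2013). For log-linear means with ordinary stratum intercepts there is no such failure (Wooldridge, 1999). Our lower bound uses priors with matching moments, as in Wu and Yang (2016). Our transformation of counts adapts the smoothed Good–Toulmin series of Efron and Thisted (1976) and Orlitsky et al. (2016). The use of complex noise to cancel bias goes back to Stefanski (1989), and the angular density of our weights is the factor of a classical Riesz product. The main difficulty is that a general design does not split into independent strata. When $n/P$ is bounded, some fitted values are inaccurate, and their influence on the others must be controlled.

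Section 2 introduces the selection rules and Section 3 states the results. Section 4 discusses computation, Section 5 describes the least favourable design, and Section 6 concludes. The proofs are in the Appendix.

## 2. Selection rules without a likelihood

We first state the models and the goal, and then construct one estimator for each model.

### 2.1. Models and resolution

Let $X$ be a nonrandom $n\times P$ matrix of rank $P$. Its first column is the intercept, which is not subject to selection. The responses $y_1,\ldots,y_n$ are independent, with
$$E y_j=\mu_j=\mu(\eta_j^*),\qquad \eta^*=X\beta,\qquad \max_j|\eta_j^*|\le B .$$
We consider two models.

**Model I (common over-dispersion).** Here $\mu=\exp$, and $y_j$ given $u_j$ is Poisson with mean $u_j\mu_j$. The $u_j$ are independent copies of a variable $u\ge0$ with $Eu=1$ and $\operatorname{var}(u)\le\omega$. The distribution of $u$ is unknown.

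**Model II (mean only).** The function $\mu$ is real analytic on $\mathbb R$ with $\mu'>0$, and $E\exp(|y_j|/K)\le2$ for all $j$.

Model II covers logistic and probit regression, and negative binomial counts with any bounded covariate-dependent dispersion.

Write $\tau$ for transpose, and put
$$H=X(X^\tau X)^{-1}X^\tau,\qquad h=\max_jH_{jj},\qquad T=1/h.$$
We always have $h\ge P/n$. Let $\ell_k^\tau$ be the $k$th row of $(X^\tau X)^{-1}X^\tau$, and let $v_k=\sqrt n\,\|\ell_k\|$. The *standardized effect* $|\beta_k|/v_k$ is the root mean square of the part of $\eta^*$ that the other covariates cannot reproduce.

A selected set $\hat s\subset\{2,\ldots,P\}$ has *resolution* $b$ if
$$\{k\ge2:|\beta_k|\ge bv_k\}\subset\hat s\subset\{k\ge2:\beta_k\ne0\}. \tag{1}$$
If every nonzero standardized effect is at least $b$, then (1) says that the true model is selected.

Suppose an estimator satisfies, for some $\varrho>0$,
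$$\max_{k\ge2}|\hat\beta_k-\varrho\beta_k|/v_k\le\epsilon. \tag{2}$$
Then $\hat s=\{k\ge2:|\hat\beta_k|>\epsilon v_k\}$ has resolution $3\epsilon/\varrho$. This set minimizes the criterion
$$\sum_{k\ge2,\ k\notin s}n\hat\beta_k^2/v_k^2+n\epsilon^2|s|.$$
It therefore suffices to construct estimators that satisfy (2).

### 2.2. Common over-dispersion

Let $N=\lfloor(\log_2n)/4\rfloor$, and let $t$ be a random variable with a chosen distribution on $[1,\sqrt N]$. Given $t$, let $\Pr(D=d)=t^{-1}(1-t^{-1})^d$ for $d=0,1,\ldots$. Define the nonrandom quantities
$$a_l=(-1)^lE\binom{\min(D,N)}{l},\qquad \phi(y)=\sum_{l=1}^y\frac{1-a_l}{l}.$$
The estimator is the least squares fit to the transformed counts,
$$\hat\beta=(X^\tau X)^{-1}X^\tau\{\phi(y_1),\ldots,\phi(y_n)\}^\tau. \tag{3}$$
The transformation is chosen to make $E\phi(y_j)$ nearly affine in $\eta_j^*$.

### 2.3. Only the mean specified

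We solve a randomly weighted version of the equations $X^\tau\{y-\mu(X\beta)\}=0$ by iteration. The weights are complex, so we first extend the link to the complex plane.

Choose $r_0\in(0,1]$ such that $\mu$ extends holomorphically to $|\operatorname{Re}z|<B+4$, $|\operatorname{Im}z|<3r_0$. Take three smooth real functions:

- $\chi_1$ equals 1 on $[-B-2,B+2]$ and 0 outside $[-B-3,B+3]$;
- $\chi_2$ is even, equals 1 on $[-r_0,r_0]$ and 0 outside $[-2r_0,2r_0]$;
- $q_0$ is nondecreasing, vanishes on $[-B-1,B+1]$, and has a large constant slope outside $[-B-2,B+2]$.

For real $x,x'$ put
$$m(x+\mathrm ix')=\chi_1(x)\chi_2(x')\mu(x+\mathrm ix'),\qquad q(x+\mathrm ix')=q_0(x)+\mathrm iq_0'(x)\sin x'.$$
If the slope is large enough, these functions have the following properties.

(i) The function $m$ and the first two derivatives of $m$ and $q$ are bounded. Both functions commute with complex conjugation.

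(ii) Within distance $r_0$ of $[-B,B]$, we have $m=\mu$ and $q=0$.

(iii) At each real point, the Jacobian of $m+q$, viewed as a map of $\mathbb R^2$, is diagonal with entries in a fixed interval $[c_0,C_0]\subset(0,\infty)$.

Let $w=Re^{\mathrm i\Theta}$, where $R$ is uniform on $[0,8]$ and $\Theta$ is independent of $R$ with density $(1+\tfrac12\cos\theta)/(2\pi)$. Then
$$Ew=1,\qquad Ew^l=0\quad(l\ge2). \tag{4}$$
Let $\zeta=48K\,g(1+|g|^2)^{1/2}$, where $g$ is complex normal with density $\pi^{-1}e^{-|g|^2}$. Draw copies $w_j,\zeta_j$, independent of each other and of the data, and set
$$z_j=w_jy_j+\zeta_j,\qquad \Psi_j(\eta)=z_j-w_jm(\eta_j)-q(\eta_j).$$
With $\gamma=1/C_0$ and $\eta^0=0$, run $M$ steps of the iteration
$$\eta^{t+1}=\eta^t+\gamma H\Psi(\eta^t),\qquad\text{and put}\qquad \hat\beta=(X^\tau X)^{-1}X^\tau\operatorname{Re}\eta^M. \tag{5}$$

The reason for (4) is the following. The average over $w_j$ of a holomorphic function of $(w_j,w_jy_j)$ is affine in $y_j$. Its expectation therefore depends on the distribution of $y_j$ only through $\mu_j$. The iterates in (5) are not exactly holomorphic, and most of the proof is spent on bounding the resulting error.

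## 3. Asymptotic properties

The first result shows that common over-dispersion places no restriction on the number of covariates beyond $P\le n$.

**Theorem 1.** *Assume Model I and $n\ge256$. There is a constant $C$, depending only on $B$, such that each of the following holds for the estimator (3) with probability at least $1-C/n$.*

*(a) If $\log t$ is uniform on $[0,\frac12\log N]$, then (2) holds with $\epsilon=C/\log\log n$ and a nonrandom $\varrho\in[1/(2+2\omega),1]$.*

*(b) If $t=\sqrt N$, then (2) holds with $\varrho=1$ and $\epsilon=C\,E\exp(-e^{-B}\sqrt N\,u)$.*

Part (a) is uniform over all mixing distributions in Model I. In part (b), $\epsilon=O\{(\log n)^{-1/(2\omega)}\}$ for gamma mixing with variance $\omega$. If $u$ is bounded away from zero, then $\epsilon=O\{\exp(-c\sqrt{\log n})\}$.

The next theorem is the main result. It uses the design only through its largest leverage.

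**Theorem 2.** *Assume Model II. There are positive constants $c_1,c,C$, depending only on $\mu$, $B$ and $K$, such that the estimator (5) with $M=\lfloor c_1\min(T,\log n)\rfloor$ satisfies (2) with*
$$\varrho=1,\qquad \epsilon=C\exp\{-c\min(T,\log n)\},$$
*with probability at least $1-C/n$.*

The probability includes the artificial randomization. When $h$ is bounded away from zero, this resolution does not tend to zero. The third theorem shows that this is unavoidable.

**Theorem 3.** *Let $0<\delta\le1$, $\max(6,\sqrt n)\le P\le n/2$ and $0<\theta\le(\delta/300)^{4n/P}$. The design of Section 5 has $h\le10P/n$ and $v_P^2\le3n/P$. On this design there are two finite families $\mathcal F_0,\mathcal F_1$ of distributions with the following properties.*

*(a) In both families the $y_j$ are independent, and $y_j$ given $u_j$ is Poisson with mean $u_j\exp(\eta_j^*)$, where $Eu_j=1$, $|u_j-1|\le\delta$ and $|\eta_j^*|\le1$.*

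*(b) In both families $\beta_2,\ldots,\beta_{P-1}\ge\delta/8$. In $\mathcal F_0$ we have $\beta_P=0$, and in $\mathcal F_1$ we have $\beta_P=\theta$.*

*(c) Every selection rule, randomized or not, satisfies*
$$\max_{\mathcal F_0}\Pr(P\in\hat s)+\max_{\mathcal F_1}\Pr(P\notin\hat s)\ge1.$$

Thus, when $P/n$ is bounded away from zero, no method chooses reliably between just two candidate models, even though the relevant coefficients stay away from zero. This applies to empirical likelihood and quasi-likelihood criteria with any adjustment and any penalty. The mixing distributions in the proof have two support points. The theorem makes no assertion about procedures designed only for gamma mixing.

To combine the bounds, take the log link, $B\ge1$ and $K\ge4$. Let $b^*(n,P)$ be the infimum of those $b$ with the following property: on every design with $h\le10P/n$, some rule has resolution $b$ with probability at least $0.9$ under every distribution in Model II.

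**Corollary.** *There are $c,C>0$, depending only on $B$ and $K$, such that for all large $n$ and $n/\log n\le P\le n/2$,*
$$e^{-Cn/P}\le b^*(n,P)\le Ce^{-cn/P}.$$
*Along any sequence with $2\le P\le n/2$, we have $b^*(n,P)\to0$ if and only if $P/n\to0$.*

## 4. Numerical consideration

No search over submodels is required. For Model II the computation is as follows.

1. Obtain the $\ell_k$, the $v_k$ and a factorization of $H$ from a QR decomposition of $X$.
2. Draw the $w_j$ and $\zeta_j$ once, and form the $z_j$.
3. Run the $M$ steps of (5), keeping the same draws throughout.
4. Retain the covariates with $|\hat\beta_k|>\epsilon v_k$.

The cost is $O(nP^2+nP\log n)$ arithmetic operations and function evaluations. For Model I, Steps 2 and 3 are replaced by (3).

The rule for Model II needs the bounds $B$ and $K$. The constants given by the proof are very conservative, and we make no claim about performance at moderate sample sizes.

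## 5. Example

Divide the $n$ observations as evenly as possible into $P-2$ strata. In each stratum call one observation *special* and the others *ordinary*. Besides the intercept, the design has the following columns.

- Each stratum has a dose covariate. It equals 1 on the ordinary observations of that stratum, $1/2$ on its special observation, and 0 elsewhere.
- The last covariate equals $+1$ on the special observations of odd strata, $-1$ on those of even strata, and 0 elsewhere.

If the intercept is zero, the means within a stratum are $V^2$ and $Ve^{\pm\beta_P}$ for a stratum-specific $V$. When only means are specified, the stratum may reveal only a limited number of moments of $V$. The even moments do not quite determine the odd ones, and this leaves room for a nonzero $\beta_P$.

Now let $P/n$ tend to a limit in $(0,1/2)$, and suppose every $u_j$ lies within a small fixed $\delta$ of 1. If the $u_j$ have a common unknown distribution, Theorem 1(b) detects a coefficient $\beta_P$ of order $\exp(-c\sqrt{\log n})$. If their distributions may vary with the covariates, Theorem 3 gives a fixed nonzero $\beta_P$ that cannot be detected at any sample size.

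## 6. Conclusions

In the log-linear model with bounded linear predictor, sub-exponential responses and leverages of order $P/n$, the mean specification permits selection of vanishing effects on all designs exactly when $P=o(n)$. When $P$ is proportional to $n$, it permits selection down to an effect exponential in $-n/P$, and in the worst case no further. The assumption of a common mixing distribution removes this limit.

The constants in the two exponents do not match, and we have not shown that the rates in Theorem 1 are optimal. Theorems 1 and 2 extend to random covariates by conditioning, provided their assumptions hold given the covariates. Theorem 3 concerns a fixed design.

## Appendix

### Proof of Theorem 1

The Laguerre polynomials $L_d(\lambda)=\sum_l\binom dl(-\lambda)^l/l!$ satisfy
$$\sum_{d\ge0}p^dL_d(\lambda)=\frac{\exp\{-\lambda p/(1-p)\}}{1-p},\qquad |L_d(\lambda)|\le e^{\lambda/2}$$
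for $0\le p<1$ and $\lambda\ge0$ (Szegő, 1975). Hence $e^{-\lambda}EL_D(\lambda)=Ee^{-t\lambda}$. Also $\Pr(D>N)\le e^{-\sqrt N}$.

Let $F(\lambda)$ be the mean of $\phi(y)$ when $y$ is Poisson with mean $\lambda$. Since $F'(\lambda)=E\{\phi(y+1)-\phi(y)\}$ and $a_0=1$,
$$\lambda F'(\lambda)=\sum_{l\ge1}(1-a_l)\frac{e^{-\lambda}\lambda^l}{l!}=1-e^{-\lambda}EL_{\min(D,N)}(\lambda).$$
This differs from $1-Ee^{-t\lambda}$ by at most $2e^{-\sqrt N}$, uniformly in $\lambda\ge0$. Put $\psi(x)=1-E\exp(-tue^x)$, with $t$ and $u$ independent. Integrating in $x$ gives
$$\Big|E\phi(y_j)-EF(u)-\int_0^{\eta_j^*}\psi(x)\,dx\Big|\le2Be^{-\sqrt N}.$$

In case (a),
$$0\le\psi'(x)=\frac{2}{\log N}E\int_1^{\sqrt N}ue^x\exp(-tue^x)\,dt\le\frac2{\log N}.$$
Take $\varrho=\psi(0)$. With $a=1/(1+\omega)$,
$$\varrho\ge1-Ee^{-au}\ge a-a^2Eu^2/2\ge a/2.$$
In case (b), $|\psi(x)-1|\le E\exp(-e^{-B}\sqrt Nu)$ for $|x|\le B$. By Jensen's inequality this bound is at least $e^{-\sqrt N}$.

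In both cases, for a large enough constant in $\epsilon$,
$$|E\phi(y_j)-EF(u)-\varrho\eta_j^*|\le\epsilon/2\quad\text{for all }j.$$
For $k\ge2$ we have $\ell_k^\tau\mathbf 1=0$, $\ell_k^\tau\eta^*=\beta_k$ and $\|\ell_k\|=v_k/\sqrt n$. Therefore $|E\hat\beta_k-\varrho\beta_k|\le v_k\epsilon/2$.

Finally, $|\phi(y)|\le1+\log(1+y)+2^N$, $2^N\le n^{1/4}$ and $Ey_j\le e^B$. So $\phi(y_j)$ has $L^{16}$ norm at most $Cn^{1/4}$. The Marcinkiewicz–Zygmund inequality bounds the $L^{16}$ norm of $\hat\beta_k-E\hat\beta_k$ by $Cv_kn^{-1/4}$. Thus
$$\Pr(|\hat\beta_k-E\hat\beta_k|>v_kn^{-1/8})\le Cn^{-2}.$$
Since $n^{-1/8}\le\epsilon/2$ for a large enough constant in $\epsilon$, a union bound over $k$ completes the proof. □

### Proof of Theorem 2

**Notation.** The constants $c,C$ depend only on $\mu,B,K$ and may change from line to line. They never depend on $t$, $n$ or $X$. We write $\nu_t$ for any nonrandom nonnegative quantity satisfying
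$$\nu_t\le C^{t+1}e^{-cT}\sqrt n.$$
Powers of $T$ can be absorbed into $\nu_t$ by decreasing $c$.

Identify $\mathbb C$ with $\mathbb R^2$. Write $H=UU^\tau$, where $U$ has orthonormal columns and acts separately on real and imaginary parts. Its rows $U_j^\tau$ have squared length at most $h$. We use $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a block diagonal matrix $D$ with one block $D_j$ per observation, each of $\|DU\|_F^2$ and $\|U^\tau D\|_F^2$, when defined, is at most
$$h\sum_j\|D_j\|_F^2. \tag{6}$$
Let $d_a(A)$ be the Frobenius distance from $A$ to the set of matrices of operator norm at most $a$. Truncating singular values writes $A=A_1+A_2$, with $\|A_1\|\le a$ and $\|A_2\|_F=d_a(A)$.

The proof has three stages. Lemmas 1–3 show that all but an exponentially small fraction of the fitted values stay near their means. Lemmas 4 and 5 show that an iteration started at the truth has exponentially small drift. The last stage compares that iteration with (5).

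**An interpolating family.** The density of $\zeta$ is
$$f(\zeta)=\frac{e^{-s}}{\pi(48K)^2(1+2s)},\qquad s=\Big\{\frac14+\frac{|\zeta|^2}{(48K)^2}\Big\}^{1/2}-\frac12.$$
Hence $\log f$ is Lipschitz with constant $1/(16K)$. As $|w|\le8$,
$$\Big|\log\frac{f\{\varepsilon-w(y_j-\mu_j)\}}{f(\varepsilon)}\Big|\le\frac{|y_j-\mu_j|}{2K}\qquad(\varepsilon\in\mathbb C). \tag{7}$$
Let $\Pi$ be the joint law of $(w,\zeta)$. By (7), the pair $(w_j,z_j-w_j\mu_j)$ has a density $p_j$ with respect to $\Pi$, and $1/C\le p_j\le C$.

For $0\le\theta\le2$ define a law $\Pr_\theta$ as follows. The pairs $(w_j,\varepsilon_j)$ are independent, with densities $1+(\theta-1)_+(p_j-1)$ with respect to $\Pi$, and
$$z_j=w_j\mu_j+\min(\theta,1)\,\varepsilon_j.$$
Then $\Pr_2$ gives the actual law of $(w,z)$, while $\Psi(\eta^*)=0$ under $\Pr_0$. Under every $\Pr_\theta$, the $w_j$ keep their marginal law, $E e^{c|\varepsilon_j|}\le C$, and the joint law is invariant under complex conjugation.

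For a real function $Z$ of these pairs, let
$$\Gamma(Z)=\sum_j\big\{|\nabla_{w_j}Z|^2+(1+|\varepsilon_j|)\,|\nabla_{\varepsilon_j}Z|^2\big\}.$$

**Lemma 1.** *Under each $\Pr_\theta$, a Lipschitz function $Z$ satisfies $\operatorname{var}Z\le CE\Gamma(Z)$. If $\Gamma(Z)\le\sigma^2+Y$, with $\sigma>0$ nonrandom and $Y\ge0$, then for $x>0$*
$$\Pr(Z-EZ\ge x)\le\exp(-cx^2/\sigma^2)+EY/\sigma^2.$$

*Proof.* We use three standard facts (Ledoux, 2001, Chapter 5). The standard normal law satisfies $\operatorname{Ent}(F^2)\le2E|\nabla F|^2$. Multiplying a law by a density between $1/C$ and $C$ changes the constant in such an inequality by a factor of at most $C^2$. Such inequalities pass to product laws with the same constant.

The variable $w$ is a Lipschitz function of a bivariate normal vector. The Jacobian of $g\mapsto\zeta$ has squared norm at most $C(1+|\zeta|)$. Hence $\operatorname{Ent}(F^2)\le C_1E\Gamma(F)$ under $\Pr_\theta$. Linearizing at $F=1$ gives the variance bound.

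For the tail bound, let $EZ=0$ and $p=\Pr(Z\ge x)$. We may suppose $p>EY/\sigma^2$. Put $Z'=\min(Z,x)$ and $J(\lambda)=Ee^{\lambda Z'}$, so that $J(\lambda)\ge pe^{\lambda x}$ for $\lambda>0$. Then
$$\operatorname{Ent}(e^{\lambda Z'})\le\tfrac14C_1\lambda^2\{\sigma^2J(\lambda)+e^{\lambda x}EY\}\le\tfrac12C_1\lambda^2\sigma^2J(\lambda).$$
Equivalently, $\{\lambda^{-1}\log J(\lambda)\}'\le C_1\sigma^2/2$. Since $EZ'\le0$, integration gives $\log J(\lambda)\le C_1\sigma^2\lambda^2/2$. Optimizing in $\lambda$ yields $p\le\exp\{-x^2/(2C_1\sigma^2)\}$. □

**Lemma 2.** *Let $Y_j$ be independent real variables with mean zero and $Ee^{c|Y_j|}\le C$. For each fixed $a>0$, with constants that may also depend on $a$,*
$$E\,d_a\Big(\sum_jY_jU_jU_j^\tau\Big)^2\le Cne^{-cT}.$$

*Proof.* For independent symmetric matrices $A_j$, Tropp (2012, Lemma 3.4) gives
$$E\operatorname{tr}\exp\Big(\sum_jA_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log Ee^{A_j}\Big).$$
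Take $A_j=\lambda Y_jU_jU_j^\tau$. These matrices have rank at most one, so $\log Ee^{A_j}\preceq C\lambda^2hU_jU_j^\tau$ when $|\lambda|h\le c$. The right side above is then at most $P\exp(C\lambda^2h)$.

For $\lambda>0$ we have $(|x|-a)_+^2\le\lambda^{-2}e^{-\lambda a}(e^{\lambda x}+e^{-\lambda x})$. Sum this over the eigenvalues of $\sum_jY_jU_jU_j^\tau$, and take $\lambda$ to be a small constant multiple of $T$. □

**Stability of the iteration.** A *shifted process* is a sequence
$$\eta^{t+1}=\eta^t+\gamma H\Psi(\eta^t)+r_t,$$
where $\eta^0,r_0,r_1,\ldots$ are nonrandom real vectors in the range of $H$. Its mean $a^t=E\eta^t$ is real, by invariance under conjugation.

Differentiate $\eta^t$ with respect to all $(w_j,\varepsilon_j)$, and multiply the columns belonging to $\varepsilon_j$ by $(1+|\varepsilon_j|)^{1/2}$. The resulting matrix has the form $UG^t$. The squared length of each of its rows is $\Gamma$ of the corresponding real coordinate of $\eta^t$. By the chain rule,
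$$G^{t+1}=(I-\gamma U^\tau D^tU)G^t+\gamma U^\tau S^t,\qquad G^0=0. \tag{8}$$
Here $D^t$ and $S^t$ are block diagonal. With $\nabla m,\nabla q$ denoting real Jacobians, and complex numbers acting on $\mathbb R^2$ by multiplication, their blocks are
$$D_j^t=w_j\nabla m(\eta_j^t)+\nabla q(\eta_j^t),\qquad S_j^t=\big[\,\mu_j-m(\eta_j^t),\ \ \min(\theta,1)(1+|\varepsilon_j|)^{1/2}I_2\,\big].$$
Put $\kappa=c_0/(3C_0)$.

**Lemma 3.** *There are constants $\rho\in(0,r_0]$ and $L$ such that the following holds for every $\theta$ and every shifted process. With $N_t=\#\{j:|\eta_j^t-a_j^t|\ge\rho\}$,*
$$E\,d_L(G^t)^2+E\,d_{1-\kappa}(I-\gamma U^\tau D^tU)^2+EN_t\le\nu_t^2.$$

*Proof.* By property (i),
$$D_j^t=\nabla(m+q)(a_j^t)+(w_j-1)\nabla m(a_j^t)+R_j,\qquad \|R_j\|\le C\min(1,|\eta_j^t-a_j^t|).$$
We treat the three terms in turn.

- If $D^t$ consisted of the first term alone, property (iii) would give $\|I-\gamma U^\tau D^tU\|\le1-3\kappa$.
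- The second term is bounded, centred and independent over $j$. Apply Lemma 2 to each of its four entries. Its contribution has norm at most $\kappa$, apart from a matrix whose expected squared Frobenius norm is at most $Cne^{-cT}$.
- For small enough $\rho$, the terms $R_j$ with $|\eta_j^t-a_j^t|<\rho$ contribute norm at most $\kappa$. By (6), the others contribute squared Frobenius norm at most $ChN_t$.

Therefore
$$E\,d_{1-\kappa}(I-\gamma U^\tau D^tU)^2\le Cne^{-cT}+Ch\,EN_t. \tag{9}$$

Next, $S^t=W^{1/2}S_0$, where $W=\operatorname{diag}(1+|\varepsilon_j|)$ and $\|S_0\|\le C$. The squared singular values of $U^\tau W^{1/2}$ are the eigenvalues of $U^\tau WU$, and $EW\preceq CI$. Lemma 2 with $Y_j=|\varepsilon_j|-E|\varepsilon_j|$ and Weyl's inequality give a constant $C_2$ such that
$$E\,d_{C_2}(U^\tau S^t)^2\le Cne^{-cT}. \tag{10}$$

Set $L=\gamma C_2/\kappa$, and split $G^t=G_1+G_2$ at level $L$. For each real coordinate of $\eta^t$, $\Gamma$ is at most $2L^2h$ plus twice the squared length of the corresponding row of $UG_2$. Apply Lemma 1 to each coordinate and its negative, with $x=\rho/2$, and sum. Since $\|UG_2\|_F=d_L(G^t)$,
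$$EN_t\le4ne^{-cT}+Ch^{-1}E\,d_L(G^t)^2. \tag{11}$$

Since $(1-\kappa)L+\gamma C_2=L$, splitting each matrix in (8) gives
$$d_L(G^{t+1})\le L\,d_{1-\kappa}(I-\gamma U^\tau D^tU)+Cd_L(G^t)+\gamma\, d_{C_2}(U^\tau S^t).$$
The factors $h$ and $h^{-1}$ in (9) and (11) cancel. Hence
$$E\,d_L(G^{t+1})^2\le CE\,d_L(G^t)^2+Cne^{-cT}.$$
Iterate from $G^0=0$, and then use (11) and (9). □

**Removing the noise.** Now regard functions as depending on $(w,z)\in\mathbb C^{2n}$. Let $\partial_a$ and $\bar\partial_a$ be the Wirtinger derivatives in a complex coordinate $a$.

**Lemma 4.** *Let $F(w,z)$ be smooth, with first and second derivatives bounded when all $|w_j|\le8$. For $\theta\in(0,1)\cup(1,2)$,*
$$\frac{d}{d\theta}E_\theta F=E_\theta\mathcal LF,\qquad \mathcal L=\sum_j\ \sum_{a,b\in\{w_j,z_j\}}k_{ab}\,\partial_a\bar\partial_b.$$
*The coefficients $k_{ab}=k_{ba}$ are real functions of $(\theta,w_j,\varepsilon_j)$ that do not depend on $F$, and $|k_{ab}|\le C(1+|\varepsilon_j|)$.*

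*Proof.* First let $\theta<1$. The derivative is $\sum_jE(\varepsilon_j\cdot\nabla_{z_j}F)$. Regarding $f$ as a function of the radius, put
$$\Lambda_0(\varepsilon)=\frac1{f(|\varepsilon|)}\int_{|\varepsilon|}^\infty rf(r)\,dr.$$
Then $\nabla(\Lambda_0f)=-\varepsilon f$. Also $\Lambda_0\le C(1+|\varepsilon|)$, because $f(r')/f(r)\le\exp\{1/2-(r'-r)/(48K)\}$ for $r'\ge r$. Integration by parts turns the derivative into
$$4\theta\sum_jE\{\Lambda_0(\varepsilon_j)\,\partial_{z_j}\bar\partial_{z_j}F\},$$
which has the stated form.

For $\theta>1$ we need an identity. There is a bounded real function $\Lambda$ such that, for every smooth $\Phi$ on $\mathbb C$,
$$E\Phi(w)=\Phi(0)+\Phi_x(0)+E\{\Lambda(w)\Delta\Phi(w)\}. \tag{12}$$
Here $\Phi_x$ is the derivative in the real direction and $\Delta$ is the Laplacian.

To prove (12), we may suppose that $\Phi$ has compact support. Then $\Phi(z)=(2\pi)^{-1}\int\log|z-v|\,\Delta\Phi(v)\,dv$, so
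$$E\Phi(w)-\Phi(0)-\Phi_x(0)=\frac1{2\pi}\int\big\{E\log|w-v|-\log|v|+\operatorname{Re}(1/v)\big\}\Delta\Phi(v)\,dv.$$
For $|v|>8$, the expression in braces is zero, by (4) and the power series of $\log(1-w/v)$. For $|v|\le8$, it is at most $C/|v|$ in absolute value. Indeed $E\big|\log|w-v|\big|$ is bounded, because $\big||w|-|v|\big|\le|w-v|\le16$ and $|w|$ is uniform. The density of $w$ on this disc is at least $1/(32\pi|v|)$. This proves (12).

For $\theta>1$, the derivative of $E_\theta F$ is a sum over $j$ of differences of two expectations. In the first, the $j$th pair $(w_j,z_j)$ is distributed as $(w,wy_j+\zeta)$. In the second, it is distributed as $(w,w\mu_j+\zeta)$. The other pairs follow $\Pr_\theta$.

Fix the other pairs and $\zeta$, and apply (12) to $\Phi(w)=F(w,wy+\zeta)$, with $y=y_j$ and with $y=\mu_j$. The quantity $\Phi(0)+\Phi_x(0)$ is affine in $y$, so it cancels in the difference. What remains involves
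$$\Delta\Phi=4(\partial_{w_j}+y\partial_{z_j})(\bar\partial_{w_j}+y\bar\partial_{z_j})F.$$
To write these terms as expectations under $\Pr_\theta$, note that by (7)
$$E\big[|y_j|^l f\{\varepsilon-w(y_j-\mu_j)\}\big]\big/f(\varepsilon)\le C\qquad(l=0,1,2),$$
where the expectation is over $y_j$. The density of the $j$th pair under $\Pr_\theta$ is at least $1/C$. The resulting coefficients are therefore real, symmetric and bounded. □

For each $\theta$, define the *centred process* to be the shifted process with
$$\eta^0=\eta^*,\qquad r_t=r_t(\theta)=-\gamma HE_\theta\Psi(\eta^t).$$
It satisfies $E_\theta\eta^t=\eta^*$ for all $t$.

**Lemma 5.** $\|r_t(2)\|\le\nu_t$.

*Proof.* Fix $\theta$, and hold the shifts fixed when differentiating in $(w,z)$. Let
$$A_{lj}=\sum_{a\in\{w_j,z_j\}}|\partial_a\eta_l^t|,\qquad B_{lj}=\sum_{a\in\{w_j,z_j\}}|\bar\partial_a\eta_l^t|.$$
By property (i), the Jacobian of $\eta^t$ with respect to $(w,z)$ has norm at most $C^{t+1}$. So all rows and columns of $(A_{lj})$ and $(B_{lj})$ have length at most $C^{t+1}$.

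Let $I_l$ be the indicator of $|\eta_l^t-\eta_l^*|\ge\rho$, so that $\sum_lI_l=N_t$. Let $f_l^{(1)}$ and $f_l^{(2)}$ be the holomorphic and antiholomorphic derivatives of $w_lm+q$ at $\eta_l^t$. The explicit dependence of $\Psi_l$ on $(w_l,z_l)$ is holomorphic. Hence
$$\bar\partial_b\{\Psi_l(\eta^t)\}=-f_l^{(1)}\,\bar\partial_b\eta_l^t-f_l^{(2)}\,\overline{\partial_b\eta_l^t}. \tag{13}$$
When $I_l=0$, property (ii) shows that $f_l^{(2)}$ and its derivatives vanish. Thus
$$\|\bar\partial\eta^{t+1}\|_F\le C\|\bar\partial\eta^t\|_F+C^{t+1}N_t^{1/2},$$
and so
$$\sum_{l,j}B_{lj}^2\le C^{t+1}\sum_{s\le t}N_s. \tag{14}$$

Apply $\partial_a$ to (13), with $a,b$ in the $j$th pair. With $\delta_{lj}$ the Kronecker symbol,
$$|\partial_af_l^{(1)}|\le C(A_{lj}+B_{lj}+\delta_{lj}),\qquad |\partial_af_l^{(2)}|\le CI_l(A_{lj}+B_{lj}+\delta_{lj}).$$
The operator $\mathcal L$ commutes with conjugation, because its coefficients are real and symmetric. It follows that
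$$|\mathcal L\{\Psi_l(\eta^t)\}|\le C|\mathcal L\eta_l^t|+C\sum_jQ_{lj}(1+|\varepsilon_j|),$$
where
$$Q_{lj}=(A_{lj}+B_{lj}+\delta_{lj})(B_{lj}+I_lA_{lj}).$$

By the Cauchy–Schwarz inequality, all row and column sums of $Q$ are at most $C^{t+1}$. Hence $\|Q\|\le C^{t+1}$. More precisely, the $l$th row sum is at most $C^{t+1}\{(\sum_jB_{lj}^2)^{1/2}+I_l\}$. By (14), $\|Q\mathbf 1\|^2\le C^{t+1}\sum_{s\le t}N_s$. Using $1+|\varepsilon_j|\le2T+(|\varepsilon_j|-T)_+$, we obtain
$$\|\mathcal L\eta^{t+1}\|\le C\|\mathcal L\eta^t\|+C^{t+1}\Big[T\Big(\sum_{s\le t}N_s\Big)^{1/2}+\Big\{\sum_j(|\varepsilon_j|-T)_+^2\Big\}^{1/2}\Big].$$
Lemma 3 and the exponential tails of the $\varepsilon_j$ now give $E_\theta\|\mathcal L\eta^t\|\le\nu_t$.

Write $\Phi_{t+1}(\theta,r_0,\ldots,r_t)=E_\theta\eta^{t+1}$ for the shifted process started at $\eta^*$. Its derivative in $r_t$ is the identity, and its derivative in $r_s$ has norm at most $C^{t-s}$. At the centring shifts, Lemma 4 and the last bound show that its partial derivative in $\theta$ has norm at most $\nu_t$.

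By their recursive definition, the $r_t(\theta)$ are continuous on $[0,2]$ and continuously differentiable on $(0,1)$ and $(1,2)$. Differentiating the identity $\Phi_{t+1}\{\theta,r_0(\theta),\ldots,r_t(\theta)\}=\eta^*$ gives
$$\|r_t'(\theta)\|\le\nu_t+\sum_{s<t}C^{t-s}\|r_s'(\theta)\|.$$
By induction, $\|r_t'(\theta)\|\le\nu_t$, with a larger constant in $\nu_t$. Under $\Pr_0$ we have $\Psi(\eta^*)=0$, so $r_t(0)=0$. Integration over $[0,2]$ proves the lemma. □

**Comparison with the actual iteration.** Work under $\Pr_2$. Let $\eta^t$ be the iteration (5), and mark the quantities of the centred process with a tilde. Both are shifted processes, so Lemma 3 applies to both. Put
$$\xi^t=\eta^t-a^t,\qquad \tilde\xi^t=\tilde\eta^t-\eta^*,\qquad \alpha_t=\|a^t-\eta^*\|,\qquad \psi_t^2=E\|G^t-\tilde G^t\|_F^2.$$
The variance bound of Lemma 1 gives
$$E\|\xi^t-\tilde\xi^t\|^2\le C\psi_t^2,\qquad E\|\eta^t-\tilde\eta^t\|^2\le C(\alpha_t+\psi_t)^2. \tag{15}$$

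By (8),
$$G^{t+1}-\tilde G^{t+1}=(I-\gamma U^\tau D^tU)(G^t-\tilde G^t)-\gamma U^\tau(D^t-\tilde D^t)U\tilde G^t+\gamma U^\tau(S^t-\tilde S^t).$$
The Frobenius norm of the first term is at most
$$(1-\kappa)\|G^t-\tilde G^t\|_F+2L\,d_{1-\kappa}(I-\gamma U^\tau D^tU)+C\{d_L(G^t)+d_L(\tilde G^t)\}.$$
The $j$th blocks of $D^t-\tilde D^t$ and $S^t-\tilde S^t$ have norm at most $C\min(1,|\eta_j^t-\tilde\eta_j^t|)$. By (6), the other two terms therefore have Frobenius norm at most $C\sqrt h\,\|\eta^t-\tilde\eta^t\|+Cd_L(\tilde G^t)$. Lemma 3 and (15) yield
$$\psi_{t+1}\le(1-\kappa)\psi_t+C\sqrt h\,(\alpha_t+\psi_t)+\nu_t. \tag{16}$$

For the means, we have
$$a^{t+1}-\eta^*=a^t-\eta^*+\gamma HE\{\Psi(\eta^t)-\Psi(\tilde\eta^t)\}-r_t(2).$$
By property (i),
$$|\Psi_j(\eta^t)-\Psi_j(\tilde\eta^t)-\Psi_j(a^t)+\Psi_j(\eta^*)|\le C|\xi_j^t-\tilde\xi_j^t|+C|\tilde\xi_j^t|\min(1,|a_j^t-\eta_j^*|).$$
Since $Ew_j=1$, property (iii) gives
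$$E\{\Psi_j(a^t)-\Psi_j(\eta^*)\}=-\lambda_j(a_j^t-\eta_j^*)\quad\text{with }\lambda_j\in[c_0,C_0].$$
On the range of $H$, the map $I-\gamma H\operatorname{diag}(\lambda_j)$ has norm at most $1-3\kappa$. By Lemma 1 and the splitting of $\tilde G^t$, we also have $E|\tilde\xi_j^t|\le C\sqrt h+b_j$, where $\sum_jb_j^2\le CE\,d_L(\tilde G^t)^2\le\nu_t^2$. Together with (15) and Lemma 5, these facts give
$$\alpha_{t+1}\le(1-3\kappa+C\sqrt h)\,\alpha_t+C_3\psi_t+\nu_t. \tag{17}$$

Let $V_t=\alpha_t+4C_3\psi_t/\kappa$. By (16) and (17), there is a constant $h_0>0$ such that $V_{t+1}\le(1-\kappa/2)V_t+\nu_t$ whenever $h\le h_0$. Since $V_0\le B\sqrt n$,
$$\alpha_M\le\sqrt n\,\{B(1-\kappa/2)^M+C^{M+1}e^{-cT}\}. \tag{18}$$
Take $c_1\le h_0$. If $h>h_0$, then $M=0$ and (18) holds trivially. Take $c_1$ also small enough that $C^M\le e^{cT/2}$ in (18). Since $|E\hat\beta_k-\beta_k|\le v_k\alpha_M/\sqrt n$,
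$$|E\hat\beta_k-\beta_k|\le Cv_k\exp\{-c\min(T,\log n)\}.$$

It remains to bound the fluctuation. By (8),
$$\Gamma(\hat\beta_k)\le C^{M+1}v_k^2n^{-1}(1+\max_j|\varepsilon_j|).$$
Decrease $c_1$ so that here $C^M\le\sqrt n$. For a large constant $C_4$, we have $E(\max_j|\varepsilon_j|-C_4\log n)_+\le Cn^{-2}$. Lemma 1, with $\sigma^2=Cv_k^2n^{-1/2}(1+C_4\log n)$, then gives
$$\Pr(|\hat\beta_k-E\hat\beta_k|\ge v_kn^{-1/8})\le Cn^{-2}.$$
Since $n^{-1/8}\le\exp\{-\min(T,\log n)/8\}$, a union bound over $k\le P\le n$ completes the proof. □

### Proof of Theorem 3

**The design.** Each stratum has at least $n/(3P)$ ordinary rows. It has at most $r=\lceil n/(P-2)\rceil$ rows in all, and $r\le2n/P$. There are at least $P/4$ strata of each parity.

A special row minus half an ordinary row of the same stratum equals $d_\pm=(1/2,0,\ldots,0,\pm1)^\tau$. These two vectors and the ordinary rows span $\mathbb R^P$, so $X$ has rank $P$. Recall that
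$$x^\tau(X^\tau X)^{-1}x=\min\{\|a\|^2:X^\tau a=x\}.$$
For an ordinary row, averaging within its stratum bounds this quantity by $3P/n$. For $d_\pm$, averaging over the strata of one parity bounds it by $5/P$. Since $1/P\le P/n$, a special row has leverage at most $(\sqrt3/2+\sqrt5)^2P/n\le10P/n$. The last unit vector is $(d_+-d_-)/2$, and the two representations use disjoint rows. Hence $v_P^2\le3n/P$.

**The distributions.** Set the intercept to zero. Give each stratum a coefficient $2\log V$, where $V$ is one of $2r$ equally spaced points $x_1,\ldots,x_{2r}$ running from $1+\delta/8$ to $1+\delta/4$. These coefficients are at least $\delta/8$. For $\beta_P\in\{0,\theta\}$, all means $V^2$ and $Ve^{\pm\beta_P}$ lie in $[1,1+\delta]$.

Let $u_j\mu_j$ equal $1+\delta$ with probability $(\mu_j-1)/\delta$, and 1 otherwise, independently over $j$. Then $Eu_j=1$ and $|u_j-1|\le\delta$. Letting the stratum values range over all choices defines $\mathcal F_0$ and $\mathcal F_1$, and (a) and (b) hold.

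**Matching the mixtures.** The law of $y_j$ is affine in $\mu_j$. So the probability of any given outcome in a stratum is
$$p_0(V^2)+e^{\pm\beta_P}Vp_1(V^2),$$
where $p_0,p_1$ are polynomials of degree at most $r-1$ that do not depend on $\beta_P$. Put $p(V)=p_0(V^2)+Vp_1(V^2)$, which has degree at most $d=2r-1$. The probability is $p(V)$ when $\beta_P=0$. When $\beta_P=\theta$, it is
$$p(V)+\tfrac12(e^{\pm\theta}-1)\{p(V)-p(-V)\}. \tag{19}$$

Let $Q_1,\ldots,Q_{2r}$ be the Lagrange polynomials for the points $x_i$. The spacing is $\delta/(8d)$, we have $x_i+x_k\le3$, and $(i-1)!\,(d-i+1)!\ge\{d/(2e)\}^d$. Therefore $|Q_i(-x_k)|\le(48e/\delta)^d$. Define
$$\pi_i^\pm=\frac1{2r}\Big[1+\frac{e^{\pm\theta}-1}{2}\Big\{1-\sum_kQ_i(-x_k)\Big\}\Big].$$
These numbers sum to one, because $\sum_iQ_i\equiv1$. They are nonnegative, because $|e^{\pm\theta}-1|/2\le\theta$ and
$$1+2r(48e/\delta)^{d}\le(300/\delta)^{2r}\le1/\theta.$$
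By Lagrange interpolation, $\sum_i\pi_i^\pm p(x_i)$ equals the average of (19) over the $2r$ points.

On $\mathcal F_1$, draw the stratum values independently and uniformly. On $\mathcal F_0$, draw them independently from $\pi^+$ or $\pi^-$, according to parity. The two mixtures give exactly the same distribution to $(y_1,\ldots,y_n)$. The two average error probabilities of any rule therefore sum to one, which proves (c). □

### Proof of the Corollary

On the designs considered, $T\ge n/(10P)$. Theorem 2 and the thresholding rule of Section 2.1 give the upper bound. They also show that $b^*(n,P)\to0$ when $P/n\to0$.

For the lower bound, apply Theorem 3 with $\delta=1$ and $\theta=300^{-4n/P}$. All Poisson intensities are at most 2, so $Ee^{y_j/4}\le2$ and both families lie in Model II. Moreover $\theta/v_P\ge300^{-5n/P}$. By part (c), no rule has this resolution with probability above $1/2$ throughout the model. Thus $b^*(n,P)\ge300^{-5n/P}$. Applied along a subsequence, the same bound shows that $b^*(n,P)$ cannot tend to zero unless $P/n\to0$. □
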